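# Volumes of Balls Determine the Minimax Regret of Gaussian-Process Bandits under a Ricci Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax regret of Matérn-$\nu$ bandits on a compact Riemannian $d$-manifold up to constant factors, at every horizon. The only curvature hypothesis is that the metric is bi-Lipschitz to one with Ricci curvature bounded below. Give a ball of radius $r$ and volume $V$ the height $Br^{\nu+d/2}/\sqrt V$, where $B$ is the RKHS-norm bound. Let $N(h)$ be the largest number of disjoint balls of height at least $h$ and radius at most the length scale. For noise variance $\sigma^2$, switching cost $\lambda$, variation budget $B_T$ and bounded signal-to-noise ratio, we prove
$$
\mathfrak R_T\asymp T\cdot\inf\Bigl\{h>0:\ N(h)\Bigl(\lambda+\frac{\sigma^2}{h}\Bigr)\Bigl(1+\frac{B_T}{h}\Bigr)\le Th\Bigr\}.
$$
No logarithm is hidden. The constants do not depend on the injectivity radius, sectional curvature, volume or diameter, and they also serve for every quotient by a compact group of isometries. The formula shows that regret is a bi-Lipschitz invariant, that the known volume law fails on collapsed manifolds, and that the eigenvalues of the kernel do not determine the regret exponent. The upper bound rests on an experimental design that maximises a weighted sum of information gains over nested nets.

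## I. Introduction

In a Gaussian-process (GP) bandit problem, a learner queries an unknown function $T$ times, sees noisy values, and pays the gap between the maximum and each queried value [2]. When the arms are directions, phases or rotations, they form a Riemannian manifold. The natural reward class is then a ball in the reproducing-kernel Hilbert space (RKHS) of the intrinsic Matérn kernel [3]. In applications such as beam selection, the reward also drifts and changing arms has a cost.

Dorn, Chen and Xie [1] study this setting and raise two questions.

1. What part do volume, curvature and injectivity radius play in the regret?
2. How much is gained by passing to the quotient by a symmetry group?

Their method places Euclidean bumps and polynomials in normal coordinates. It applies once the working resolution, of order $T^{-1/(2\nu+d)}$, is below both the injectivity radius and the curvature scale, so that the manifold already looks flat. This can take very long: for $\nu=5/2$ and $d=3$, halving the resolution takes 256 times as many rounds. On a quotient with singular points it never happens. We give a characterisation that needs no coordinates and no threshold on $T$.

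### Contributions

**(C1) One formula for all horizons (Theorem 2).** Ball volumes determine the minimax regret, jointly in the noise, the switching cost and the drift. They also determine the maximum information gain (Corollary 3).

**(C2) The role of geometry (Corollary 4).** Injectivity radius and sectional curvature matter only through their effect on ball volumes. Total volume suffices on non-collapsed manifolds and can be off by an arbitrarily large factor on collapsed ones.

**(C3) Multiscale design (Proposition 10).** For an arbitrary set of surviving arms, we construct a design of optimal size whose error is controlled on each cell without a logarithmic loss. It replaces local polynomial regression, which is unavailable here.

**(C4) Singular quotients (Theorem 5).** As an application we compute the order of the regret, including its power of $\log T$, on every quotient by a compact group.

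### Comparison with existing bounds

On the cube, the lower bound $T^{(\nu+d)/(2\nu+d)}$ is due to Scarlett, Bogunovic and Cevher [4]. Elimination algorithms match it up to logarithms [6], [7]. Ma and Scarlett [5] obtain the exact order on the cube for $\nu<2$. For general Hölder kernels they place the regret within a factor $\sqrt{\log T}$ of $\sqrt{T\gamma_T}$ on either side, where $\gamma_T$ is the maximum information gain. This leaves $\gamma_T$ to be computed. With drift, the rate on the cube is known up to logarithms [8], [9].

For a fixed manifold, [1] states the stationary and time-varying rates up to logarithms. It also gives a switching-cost lower bound, without a matching upper bound. Corollary 4(a) confirms these polynomial rates and supplies that upper bound. It shows that the positive powers of $\log T$ in the lower bounds [1, Thms. 2 and 14] cannot be present.

For symmetry, Brown, Cioba and Bogunovic [11] treat optimisation under finite groups. Tahmasebi and Jegelka [12] treat regression under compact groups, where the gain is governed by the dimension of the quotient.

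Several ingredients of the proofs are borrowed:

- The lower bound follows the needle argument of [4], the batching of [13] and the visited-cell argument of [1].
- The algorithm uses median elimination [14], horizon-dependent confidence levels [15] and the random query order of [8].
- Weighted determinant criteria for nested models are classical in experimental design [16].
- Section IV adapts adaptive partitions [17], estimates for functions with scattered zeros [18] and heat-kernel localisation [19].

### Outline

Section II fixes the setting and Section III states the results. Sections IV–VII prove Theorem 2. Sections VIII and IX derive its consequences, and Section X lists open problems.

## II. Preliminaries

### A. Manifolds and quotients

Let $(\widetilde{\mathcal M},g)$ be a closed connected smooth Riemannian $d$-manifold, and let $G$ be a compact group of its isometries. The group may be trivial or infinite, and it need not act freely. The arm space is $\mathcal M=\widetilde{\mathcal M}/G$, with the quotient distance $\rho$ and the image $\mu$ of the volume measure. We identify functions on $\mathcal M$ with $G$-invariant functions on $\widetilde{\mathcal M}$. Write $D(x,r)$ for an open ball in $\mathcal M$, and put $V(x,r)=\mu(D(x,r))$.

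### B. Intrinsic Matérn kernel

Let $\mathcal L\ge0$ be the Laplace–Beltrami operator. Fix a smoothness $\nu>0$ and a length scale $\kappa>0$, and put $s=\nu+d/2$. Let $\mathcal H$ be the space of invariant functions with finite norm
$$
\|f\|_{\mathcal H}=\bigl\|(2\nu/\kappa^2+\mathcal L)^{s/2}f\bigr\|_{L^2(\mu)}.
$$
Its reproducing kernel $k$ is the $G$-average of the Matérn kernel of $\widetilde{\mathcal M}$. For trivial $G$ it is the kernel of [1], with the signal variance absorbed into $B$. The reward class and its amplitude are
$$
\mathcal F=\{f:\|f\|_{\mathcal H}\le B\},\qquad h_0=\sup_{f\in\mathcal F}\|f\|_\infty=B\max_x\sqrt{k(x,x)}.
$$

### C. GP bandit problem

The environment fixes in advance $f_1,\dots,f_T\in\mathcal F$ with $\sum_t\|f_{t+1}-f_t\|_\infty\le B_T$. In round $t$ the learner chooses $x_t\in\mathcal M$ and observes $f_t(x_t)$ plus independent $\mathcal N(0,\sigma^2)$ noise. It may randomise, and it knows the space and all parameters. The minimax regret is
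$$
\mathfrak R_T=\inf_\pi\sup_{(f_t)}\mathbb E\Bigl[\sum_{t=1}^T\bigl(\max f_t-f_t(x_t)\bigr)+\lambda\sum_{t=2}^T\mathbf 1\{x_t\ne x_{t-1}\}\Bigr].
$$
The *standard problem* is the case $\lambda=B_T=0$. The maximum information gain $\gamma_T$ is the largest value of $\frac12\log\det(I+B^2K/\sigma^2)$ over Gram matrices $K$ of $T$ points.

### D. Tall balls

For $0<r\le\kappa$, define the *height* of $D(x,r)$ by
$$
\omega(x,r)=\frac{B\,r^{s}}{\sqrt{V(x,r)}}.
$$
The ball is *$h$-tall* if $\omega(x,r)\ge h$. Let $N(h)$ be the largest number of pairwise disjoint $h$-tall balls, whose radii may differ. The *critical height* is
$$
h_*=\inf\{h>0:\Phi(h)\le Th\},\qquad \Phi(h)=N(h)\Bigl(\lambda+\frac{\sigma^2}h\Bigr)\Bigl(1+\frac{B_T}h\Bigr).\tag{1}
$$
The function $\Phi$ is non-increasing.

### E. Notation conventions

Except in Theorem 5 and its proof, the constants $c,C$ and those implied by $\asymp$ depend only on $d$, $\nu$ and the number $\Lambda$ below. A random vector $\xi$ is *$b$-sub-Gaussian* if $\mathbb Ee^{\langle a,\xi\rangle}\le e^{b^2|a|^2/2}$ for all $a$. We write $\|\cdot\|_{\psi_2}$ for the sub-Gaussian Orlicz norm.

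## III. Main Results

**Assumption 1.** For some $\Lambda\ge1$:

- (a) There is a metric $g_0$ with $\Lambda^{-1}g_0\le g\le\Lambda g_0$ and $\mathrm{Ric}(g_0)\ge-\Lambda\kappa^{-2}g_0$.
- (b) $\kappa\le\operatorname{diam}\mathcal M$.
- (c) $h_0\le\Lambda(\sigma+\lambda)$.

Condition (c) is the usual normalisation in which rewards are at most of the order of the noise. It also allows $\sigma=0$ when switching is costly. For any fixed problem with $\sigma+\lambda>0$ and more than one arm, (a) and (c) hold for some $\Lambda$, and (b) holds after passing to an equivalent norm.

### A. The minimax regret

**Theorem 2.** *Under Assumption 1, for every $T\ge1$ and every $B_T\ge0$,*
$$
c\,Th_*\le\mathfrak R_T\le C\,Th_*,
$$
*where $c,C>0$ depend only on $d$, $\nu$ and $\Lambda$.*

Formula (1) has a direct reading. There are $N(h)$ places to hide a peak of height $h$. Inspecting one costs $\lambda+\sigma^2/h$, and the peak can be hidden about $1+B_T/h$ times. Ignoring such peaks costs $Th$.

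**Corollary 3.** *For the standard problem under Assumption 1, $\gamma_T\asymp Th_*^2/\sigma^2$. Hence $\mathfrak R_T\asymp\sigma\sqrt{T\gamma_T}$ for every $T\ge1$.*

### B. Volume, curvature and injectivity radius

**Corollary 4.** *Let Assumption 1 hold.*

*(a) Let $G$ be trivial and put $\mathcal V=\operatorname{vol}(\mathcal M)B^{d/\nu}/T$. If $V(x,\kappa)\ge\kappa^d/\Lambda$ for all $x$, then*
$$
\mathfrak R_T\asymp T\min\Bigl\{B\kappa^\nu,\ (\mathcal V\sigma^2)^{\frac{\nu}{2\nu+d}}+(\mathcal V\lambda)^{\frac{\nu}{\nu+d}}+(\mathcal V\sigma^2B_T)^{\frac{\nu}{3\nu+d}}+(\mathcal V\lambda B_T)^{\frac{\nu}{2\nu+d}}\Bigr\}.
$$
*The lower bound holds without the condition on $V(x,\kappa)$.*

*(b) Replacing $g$ by another invariant metric between $g/\Lambda$ and $\Lambda g$ that satisfies Assumption 1 changes $\mathfrak R_T$ by at most a constant factor.*

*(c) Suppose $V(x,r)\le\Lambda V(y,r)$ for all $x,y$ and $r\le\kappa$. Put $r_T=\bigl(\sigma^2\operatorname{vol}(\widetilde{\mathcal M})/(B^2T)\bigr)^{1/(2\nu+d)}$. If $r_T\le\kappa$, then for the standard problem and any $x$,*
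$$
\mathfrak R_T\asymp\sigma\sqrt{T\operatorname{vol}(\widetilde{\mathcal M})/V(x,r_T)}.
$$

The first three powers in (a) are the rates of [1], and the fourth is an interaction between drift and switching. Parts (a) and (b) allow arbitrarily small injectivity radius and arbitrarily large curvature of either sign.

Part (c) shows the effect of collapse. Take a flat torus with $j$ sides of length $\epsilon<r_T$ and the others of length at least $\kappa$. Its regret exceeds the expression in (a) by a factor of order $(r_T/\epsilon)^{j/2}$.

Part (c) also prices a symmetry. When it applies to both $\widetilde{\mathcal M}$ and $\mathcal M$, restricting to invariant rewards divides the regret by the square root of the ratio of the two ball volumes at radius $r_T$, up to constants independent of $G$. For a finite free action this factor lies between $1$ and $|G|^{1/2}$. It equals $|G|^{1/2}$ once $r_T$ is below the injectivity radius of $\mathcal M$. This is a minimax counterpart of the modulated separation conjectured in [1], with $r_T$ in the role given there to $\kappa$.

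**Remark.** Assumption 1(a) cannot be dropped. Attach $n$ evenly spaced spheres of radius $n^{-1/3}$ to a fixed flat 3-torus, using necks whose radius and length tend to zero together. Then $V(x,r)\asymp r^3$ uniformly in $n$, so $h_*=O(B)$. Cutting off each sphere at its neck shows that $\mathcal L$ has at least $n$ eigenvalues below 1. Hence some mean-zero $f\in\mathcal F$ has $\|f\|_\infty\ge cB\sqrt n$, and testing against $\pm f$ gives $\mathfrak R_1\ge cB\sqrt n$.

### C. Singular quotients

The *strata* of $\mathcal M$ are the connected components of the sets of orbits with conjugate stabilisers. There are finitely many. Write $S<S'$ if $S\ne S'$ and $S$ lies in the closure of $S'$. If $S$ has dimension $m_S$ and consists of orbits of dimension $o_S$, put
$$
\alpha_S=\frac{2m_S}{2\nu+o_S}.
$$

**Theorem 5.** *Let $\alpha=\max_S\alpha_S$, and let $b$ be the largest length of a chain $S_1<\dots<S_b$ with $\alpha_{S_i}=\alpha$ for all $i$. For a fixed standard problem satisfying Assumption 1, as $T\to\infty$,*
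$$
\mathfrak R_T=\Theta\bigl(T^{\frac{\alpha+1}{\alpha+2}}(\log T)^{\frac{b-1}{\alpha+2}}\bigr).
$$

*Logarithms do occur.* Let $2\nu$ be an integer, and let $\mathbb T^q$ rotate the complex coordinates of the unit sphere in $\mathbb C^q\times\mathbb R^{2\nu+1}$. Where $j$ complex coordinates are nonzero, $m_S=2\nu+j$ and $o_S=j$. So $\alpha=2$, $b=q+1$ and $\mathfrak R_T=\Theta(T^{3/4}(\log T)^{q/4})$.

*The spectrum does not determine the regret.* Let $\nu=1/2$, and let $O(q_1)\times O(q_2)\times O(q_3)$ act on $\mathbb S^5$, where $q_1+q_2+q_3=6$. The quotient is always an octant of $\mathbb S^2$. The invariant polynomials are freely generated by three quadratics, so the eigenvalues of $k$ and their multiplicities do not depend on the $q_i$ (compare [26]). The interior has $\alpha_S=1$, the edges have $\alpha_S=2/(5-q_i)$, and the vertices have $\alpha_S=0$. The regret is therefore $\Theta(T^{2/3})$ for $(2,2,2)$ and $\Theta(T^{3/4})$ for $(1,1,4)$. By Corollary 3, the bounded-eigenfunction hypothesis in the information-gain bound of [10] cannot be removed on quotients.

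## IV. Bumps and Nets Without Coordinates

### Step 1: Heat-kernel facts

Let $P_t=e^{-t\mathcal L}$. We use three published results on $\widetilde{\mathcal M}$, valid under Assumption 1(a).

- *Bishop–Gromov, applied to $g_0$.* Concentric balls of radii $r\le R\le15\kappa$ have volume ratio at most $C(R/r)^d$, and the smaller has volume at most $Cr^d$.
- *Harnack and Hölder estimates* [20], [21, Sec. 5]. Let $\operatorname{dist}(x,y)\le\sqrt t\le\kappa$. Positive solutions of the heat equation on $(0,\infty)\times\widetilde{\mathcal M}$ satisfy $u(2t,x)\le Cu(4t,y)$. Also $|P_tf(x)-P_tf(y)|\le C(\operatorname{dist}(x,y)/\sqrt t)^\theta\|f\|_\infty$ for a constant $\theta>0$.
- *Finite propagation speed* [22]. The operator $\cos(t\sqrt{\mathcal L})$ enlarges supports by at most $|t|$.

**Lemma 6.** *The following hold on $\mathcal M$.*

- (F1) *$V(x,R)\le C(R/r)^dV(x,r)$ for $r\le R\le5\kappa$.*
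- (F2) *$|P_{r^2}f(x)|\le CV(x,r)^{-1/2}\|f\|_2$ for $r\le\kappa$.*
- (F3) *$P_t$ contracts $\|\cdot\|_\infty$, and $|P_{r^2}f(x)-P_{r^2}f(y)|\le C(\rho(x,y)/r)^\theta\|f\|_\infty$ for $\rho(x,y)\le r\le\kappa$.*
- (F4) *Finite propagation speed holds, and $\|\sqrt{\mathcal L}f\|_2^2\le\operatorname{Lip}(f)^2\mu\{f\ne0\}$.*

*Proof.* The volume $V(x,r)$ is that of the $r$-tube around an orbit. Take a maximal $2r$-separated subset of the orbit. The $r$-balls around its points are disjoint and lie in the $r$-tube, and the $3R$-balls cover the $R$-tube. This gives (F1).

For (F2), lift $x$ and let $p_t$ be the heat kernel. The function $u(t,y)=\int_Gp_t(\gamma x,y)\,d\gamma$ is a positive invariant solution of mass one. For invariant $f$ we have $P_tf(x)=\langle u(t,\cdot),f\rangle$, and $\|u(t,\cdot)\|_2^2=u(2t,x)$. By the Harnack inequality and invariance, $u(2t,x)\le Cu(4t,y)$ throughout the $\sqrt t$-tube. Integrating over the tube gives $u(2t,x)\le C/V(x,\sqrt t)$.

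Facts (F3) and (F4) descend directly from $\widetilde{\mathcal M}$. ∎

By (F1), for $r\le R\le\kappa$ and $\rho(x,y)\le2r$,
$$
(r/R)^s\le\frac{\omega(x,r)}{\omega(x,R)}\le C(r/R)^\nu,\qquad\omega(y,r)\le C\omega(x,r).\tag{2}
$$
With compactness, this shows that $N(h)$ is finite and vanishes for large $h$. Also by (F1), every subset of $D(x,2r)$ has a $\delta r$-net of size at most $C\delta^{-d}$, for $\delta\le1$.

By Assumption 1(b) and connectedness, some $y$ has $\rho(x,y)=r/2$. The balls $D(x,r/4)$ and $D(y,r/4)$ are disjoint subsets of $D(x,r)$, and both have height at least $4^{-s}\omega(x,r)$. Hence
$$
N(4^{-s}h)\ge2N(h).\tag{3}
$$

### Step 2: An oscillation inequality

**Lemma 7.** *For $f\in\mathcal F$ and $\rho(x,y)\le r\le\kappa$,*
$$
|f(x)|\le C\omega(x,\kappa),\qquad|f(x)-f(y)|\le C\bigl(\rho(x,y)/r\bigr)^\theta\|f\|_\infty+C\omega(x,r).
$$

*Proof.* If $\varphi$ has spectrum in $[0,r^{-2}]$, then $\varphi=P_{r^2}(e^{r^2\mathcal L}\varphi)$. So (F2) gives $|\varphi(x)|\le CV(x,r)^{-1/2}\|\varphi\|_2$.

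Split a general $\varphi\in\mathcal H$ into such a part and parts $\varphi_i$, $i\ge1$, with spectrum in $(4^{i-1}r^{-2},4^ir^{-2}]$. We have $\|\varphi_i\|_2\le(2^{1-i}r)^s\|\varphi\|_{\mathcal H}$ and $V(x,2^{-i}r)\ge c2^{-id}V(x,r)$. Summing the resulting series $\sum_i2^{-i\nu}$ gives
$$
|\varphi(x)|\le CV(x,r)^{-1/2}\bigl(\|\varphi\|_2+r^s\|\varphi\|_{\mathcal H}\bigr).\tag{4}
$$
The first claim is the case $r=\kappa$, because $\|f\|_2\le C\kappa^sB$.

For the second, let $m=\lceil s/2\rceil$ and $\varphi=(I-P_{r^2})^mf$. Since $(1-e^{-u})^m\le\min(1,u^{s/2})$, we have $\|\varphi\|_2\le r^sB$ and $\|\varphi\|_{\mathcal H}\le B$. By (4) and (2), $|\varphi(x)|+|\varphi(y)|\le C\omega(x,r)$. The remainder is $f-\varphi=P_{r^2}f'$, where $f'=\sum_{i=0}^{m-1}(I-P_{r^2})^if$ satisfies $\|f'\|_\infty\le2^m\|f\|_\infty$. Apply (F3) to it. ∎

In particular, $\mathcal F$ is equicontinuous.

### Step 3: Every tall ball carries a bump

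**Lemma 8.** *There is a constant $c_0>0$ such that every $h$-tall ball supports some $u\in\mathcal F$ with $\max u=\|u\|_\infty=c_0h$.*

*Proof.* Let the ball be $D(x,r)$, with volume $V$. Put $\chi=(1-2\rho(x,\cdot)/r)_+$. Then $\|\chi\|_2\asymp\sqrt V$ by (F1). Fix an even real Schwartz function $\psi$ with $\psi(0)=1$ and Fourier transform supported in $[-1,1]$.

For $\delta\le1/4$, the function $w=\psi(\delta r\sqrt{\mathcal L})\chi$ is supported in $D(x,r)$ by (F4). Moreover,
$$
\|w-\chi\|_2\le C\delta r\|\sqrt{\mathcal L}\chi\|_2\le C\delta\sqrt V.
$$
For a small constant $\delta$ we get $\|w\|_2\ge c\sqrt V$, and so $\|w\|_\infty\ge c$. The spectral theorem and $r\le\kappa$ give $\|w\|_{\mathcal H}\le Cr^{-s}\sqrt V\le CB/h$. Take for $u$ a suitable multiple of $\pm w$. ∎

### Step 4: Nets and cells

Define the pseudometrics
$$
\mathsf d_a(x,y)=\sup\{|f(x)-f(y)|:f\in\mathcal F,\ \|f\|_\infty\le a\}.
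$$

**Lemma 9.** *There are constants $c_1\in(0,1]$ and $p$ with the following property. For each $h>0$ there are a set $X_h$ of at most $CN(c_1h)$ points and a partition of $\{x:\omega(x,\kappa)\ge c_1h\}$ into at most $N(c_1h)$ cells, such that:*

- *(a) every $f\in\mathcal F$ satisfies $|f|\le h$ outside the cells;*
- *(b) every $f\in\mathcal F$ that vanishes on $X_h$ satisfies $\|f\|_\infty\le h$;*
- *(c) for $a\ge h$ and $\epsilon\le1$, every subset of a cell has an $\epsilon a$-net for $\mathsf d_a$ of size at most $(C/\epsilon)^p$.*

*Proof.* For $x$ in the set to be partitioned, let $r(x)$ be the smallest radius of the form $2^{-i}\kappa$ with $\omega(x,r(x))\ge c_1h$. By (2) it exists, and $\omega(x,r(x))\le2^sc_1h$.

Select disjoint balls $D(x_i,r_i)$, with $r_i=r(x_i)$, greedily in order of decreasing radius. There are at most $N(c_1h)$ of them, and the balls $D(x_i,2r_i)$ cover the set. Choose cells $Q_i\subset D(x_i,2r_i)$. By (2), $\omega(x,r_i)\le Cc_1h$ for $x\in Q_i$. Let $X_h$ be a union of $\delta r_i$-nets of the cells.

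Part (a) follows from Lemma 7 if $c_1$ is small.

For (b), let $|f|$ be largest at $x$. By (a) we may assume that $x$ lies in some $Q_i$. Comparing $x$ with a nearby net point in Lemma 7 gives
$$
\|f\|_\infty\le C\delta^\theta\|f\|_\infty+Cc_1h.
$$
Choose $\delta$ so that $C\delta^\theta\le1/2$, and then $c_1$ so that $2Cc_1\le1$.

For (c), let $x,y\in Q_i$ with $\rho(x,y)\le t^2r_i$ and $t\le1$. Lemma 7 with $r=tr_i$, together with (2), gives $\mathsf d_a(x,y)\le C(t^\theta+t^\nu)a$. A $t^2r_i$-net needs at most $Ct^{-2d}$ points, so $p=2d/\min(\theta,\nu)$ works. ∎

## V. Proof of Theorem 2: Lower Bound

Fix $h<h_*$. Then $\Phi(h)>Th$, so $N(h)\ge1$. By (3) and Lemma 8 there are $n=8N(h)$ disjoint balls $D_i$ supporting functions $u_i\in\mathcal F$ with $\max u_i=\|u_i\|_\infty=h'$, where $h'=4^{-3s}c_0h$.

First consider $W$ rounds played against $u_I$, with $I$ uniform on $\{1,\dots,n\}$. Let $\mathbb P_i$ be the law under $u_i$, and $\mathbb P_0$ the law under the zero function.

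### Step 1: Noise

The supports are disjoint. So the divergences $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)$ of the first $t-1$ rounds average at most $(t-1)h'^2/(2n\sigma^2)$ over $i$. If $t-1\le n\sigma^2/(4h'^2)$, Pinsker's and Jensen's inequalities give
$$
\frac1n\sum_i\mathbb P_i(x_t\in D_i)\le\frac1n+\frac14\le\frac12.
$$
Each such round has expected regret at least $h'/2$. This includes $t=1$, even when $\sigma=0$.

### Step 2: Switching

Couple all runs by using the same noise and the same internal randomness. The run under $u_i$ agrees with the null run until it first enters $D_i$. With probability at least $1/2$, the ball $D_I$ is not among the first $n/2$ distinct balls entered by the null run. In that case the learner either never enters $D_I$, and pays $Wh'$, or switches at least $n/2$ times.

Steps 1 and 2 together show that the expected cost is at least $c\min\{Wh',\,n(\lambda+\sigma^2/h')\}$.

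### Step 3: Drift

Split the horizon into $m=\min\{T,1+\lfloor B_T/(2h')\rfloor\}$ windows of length at least $T/(2m)$, and draw $I$ afresh in each. The total variation is at most $2(m-1)h'\le B_T$. Earlier windows are independent of the current index, so the bounds above apply to each window.

If $m=T$, Step 1 gives expected regret at least $Th'/2$. Otherwise $m\ge c(1+B_T/h)$, and the expected cost is at least $c\min\{Th,\Phi(h)\}=cTh$. Letting $h\uparrow h_*$ proves the lower bound. ∎

## VI. A Multiscale Experimental Design

Dividing the rewards, $\sigma$, $\lambda$ and $B_T$ by $B$, we may assume $B=1$. For $j\ge1$ put
$$
h_j=2^{-j}h_0,\qquad n_j=N(c_1h_j),\qquad\mathcal H_j=\{f\in\mathcal H:f=0\text{ on }X_{h_1}\cup\dots\cup X_{h_j}\},
$$
and let $\mathcal H_0=\mathcal H$. The cells of Lemma 9 for $h_j$ are the cells of *level $j$*. Since $h_j<h_0$, Lemma 9(a) forces $n_j\ge1$. With $\beta=1/(2s)$, inequality (3) and Lemma 9 give
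$$
n_j\le2^{1-\beta(\ell-j)}n_\ell\ \ (j\le\ell),\qquad\operatorname{codim}\mathcal H_j\le Cn_j,\qquad\|f\|_\infty\le h_j\|f\|_{\mathcal H}\ \ (f\in\mathcal H_j).\tag{5}
$$
The last bound also holds for $j=0$.

**Proposition 10.** *There is a constant $\eta\in(0,1/2]$ with the following property. For every $\ell\ge1$ and every finite $A\subset\mathcal M$ there is a multiset $Z$ of points of $A$ such that:*

*(i) $|Z|\le Cn_\ell$, and any $q$ cells of level $\ell$ contain at most $Cn_\ell^{1-\eta}q^\eta$ points of $Z$.*

*(ii) Let $f\in\mathcal F$ and $y_z=f(z)+\xi_z$, where $(\xi_z)_{z\in Z}$ is $b$-sub-Gaussian. Let $\hat f$ minimise $\|\varphi\|_{\mathcal H}^2+(4h_\ell^2)^{-1}\sum_z(\varphi(z)-y_z)^2$. Then for every cell $Q$ of level at least $\ell$,*
$$
\max_{A\cap Q}|\hat f-f|\le2h_\ell+\xi(Q),\qquad\text{where }\|\xi(Q)\|_{\psi_2}\le Cb.
$$

An ordinary optimal design controls the error at each point. To control it on a whole cell, we make the coarse components of the error much smaller than necessary. There are few of them, so this is cheap, and the gain pays for their larger entropy.

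### Step 1: The criterion

Write $h=h_\ell$, $n=n_\ell$ and $\tau=4h^2$. For a multiset $Z$ define
$$
\|\varphi\|_Z^2=\|\varphi\|_{\mathcal H}^2+\tau^{-1}\sum_{z\in Z}\varphi(z)^2,\qquad v_j(x)=\sup\{\varphi(x)^2:\varphi\in\mathcal H_j,\ \|\varphi\|_Z\le1\},
$$
and put $u_j=v_0-v_j\ge0$. Let $K_j$ be the Gram matrix on $Z$ of the reproducing kernel of $\mathcal H_j$. With weights $w_j=(\ell-j+1)^4$, choose $Z$ to maximise
$$
\Psi(Z)=\sum_{j=1}^\ell w_j\log\frac{\det(I+K_0/\tau)}{\det(I+K_j/\tau)}-\frac{|Z|}6.
$$
Under the GP prior, the $j$th logarithm is twice the information that noisy observations at $Z$ carry about the values on the first $j$ nets. It is at most $|A|\log(1+|Z|h_0^2/\tau)$, so a maximiser exists.

### Step 2: Optimality conditions

By the rank-one determinant formula, adding a point $x$ multiplies $\det(I+K_j/\tau)$ by $1+v_j(x)/\tau$. Removing a point $z\in Z$ multiplies it by $1-v_j(z)/\tau$. Neither move increases $\Psi$. So for $x\in A$ and $z\in Z$,
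$$
\sum_jw_j\log\frac{\tau+v_0(x)}{\tau+v_j(x)}\le\frac16\le\sum_jw_j\log\frac{\tau-v_j(z)}{\tau-v_0(z)}.
$$
By (5), $v_\ell\le\tau/4$. Since $e^{1/6}<6/5$, the term $j=\ell$ on the left gives $v_0\le\tau/2$ on $A$. The $j$th logarithm on the left is then at least $2u_j(x)/(3\tau)$, and the one on the right is at most $2u_j(z)/\tau$. Thus
$$
v_0\le2h^2\ \text{ and }\ \sum_jw_ju_j\le h^2\ \text{ on }A,\qquad\sum_jw_ju_j\ge\frac\tau{12}\ \text{ on }Z.\tag{6}
$$

### Step 3: Size and spread

Let $(e_i)$ be a $\|\cdot\|_Z$-orthonormal basis of the $\|\cdot\|_Z$-orthogonal complement of $\mathcal H_j$. Then $u_j=\sum_ie_i^2$, and so
$$
\sum_{z\in Z}u_j(z)\le\tau\operatorname{codim}\mathcal H_j\le C\tau n_j.\tag{7}
$$
Summing the last inequality of (6) over $Z$ gives $|Z|\le C\sum_jw_jn_j\le Cn$.

It remains to prove the second claim of (i) for $1\le q\le n$. Let $Z'$ be the part of $Z$ in the $q$ cells, and put $Y=\tau^{-1}\sum_{z\in Z'}v_0(z)$. Summing (6) over $Z'$ and using $u_j\le v_0$ gives
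$$
|Z'|\le12\sum_jw_j\min(Cn_j,Y)\le C\sum_jw_j\sqrt{n_jY}\le C\sqrt{nY}.\tag{8}
$$

To bound $Y$, fix an integer $i\ge0$ and let $j=\max(\ell-i,0)$, so that $h_j\le2^ih$. By Lemma 9(c) with $\epsilon=4^{-i}$, the multiset $Z'$ splits into at most $Cq4^{pi}$ clusters of $\mathsf d_{h_j}$-diameter at most $2^{1-i}h$.

Let $z$ lie in a cluster of $m$ points, and let $\varphi\in\mathcal H_j$ with $\|\varphi\|_Z\le1$. Then $\varphi(z)^2\le2\varphi(z')^2+2\cdot4^{-i}\tau$ for every $z'$ in the cluster. Averaging over $z'$ gives $v_j(z)\le2\tau/m+2\cdot4^{-i}\tau$. Now sum $v_0=u_j+v_j$ over $Z'$, using (5), (7) and $u_0=0$:
$$
Y\le Cn\bigl(2^{-\beta i}+4^{pi}q/n+4^{-i}\bigr).
$$
The choice $i=\lfloor(2p)^{-1}\log_4(n/q)\rfloor$ yields $Y\le Cn(q/n)^{2\eta}$ for a constant $\eta\in(0,1/2]$. With (8), this proves (i).

### Step 4: The error on a cell

Let $\phi_x$ represent evaluation at $x$ in the inner product $\langle\cdot,\cdot\rangle_Z$. The normal equations give
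$$
\hat f(x)-f(x)=\zeta(\phi_x)-\langle f,\phi_x\rangle_{\mathcal H},\qquad\zeta(\varphi)=\tau^{-1}\sum_z\xi_z\varphi(z).
$$
On $A$ the inner product has absolute value at most $\sqrt{v_0(x)}\le2h$. The process $\zeta$ is linear and satisfies $\|\zeta(\varphi)\|_{\psi_2}\le C(b/h)\|\varphi\|_Z$.

Let $\Pi_j$ be the $\|\cdot\|_Z$-orthogonal projection onto $\mathcal H_j$ for $j\le\ell$, and set $\Pi_{\ell+1}=0$. Then $\phi_x=\sum_{j=0}^\ell\phi_x^j$, where $\phi_x^j=(\Pi_j-\Pi_{j+1})\phi_x$. We have $\|\phi_x^j\|_Z^2\le u_{j+1}(x)$ for $j<\ell$, and $\|\phi_x^\ell\|_Z^2\le h^2$. Put $i=\ell-j$. By (6) and (5), for $x,y\in A$,
$$
\|\phi_x^j\|_Z\le\frac{4h}{(i+1)^2},\qquad\|\phi_x^j-\phi_y^j\|_Z\le\|\Pi_j(\phi_x-\phi_y)\|_Z\le\mathsf d_{h_j}(x,y).
$$

Dudley's inequality [23, Cor. 2.2.5] bounds the $\psi_2$-norm of the oscillation of a process with sub-Gaussian increments by a constant times its entropy integral. Apply it to $\zeta$ on $\{0\}\cup\{\phi_x^j:x\in A\cap Q\}$, with the nets of Lemma 9(c):
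$$
\Bigl\|\max_{x\in A\cap Q}|\zeta(\phi_x^j)|\Bigr\|_{\psi_2}\le\frac{Cb}h\int_0^{8h/(i+1)^2}\sqrt{\log\Bigl(2+\frac{2^ih}u\Bigr)}\,du\le\frac{Cb}{(i+1)^{3/2}}.
$$
These bounds are summable in $i$, which proves (ii). ∎

## VII. Proof of Theorem 2: Upper Bound

### Step 1: The algorithm

Fix a last level $J\ge1$ and a small constant $c_2\le1$. Put $\varsigma_\ell=c_2h_\ell/\sqrt{J-\ell+1}$. To *measure an arm to accuracy $\varsigma$* means to pull it $1+\lfloor\sigma^2/\varsigma^2\rfloor$ times in a row and average the rewards. Let $m_\ell$ be this number of pulls for $\varsigma=\varsigma_\ell$.

In this section the complement of the level-$\ell$ cells counts as one more cell, the *null cell*. Null cells shrink as $\ell$ grows. By equicontinuity there is a finite set $A_1$ with $\max f-\max_{A_1}f\le h_J$ for all $f\in\mathcal F$.

**Definition 11 (Multiscale elimination).** Divide time into windows of a length $W$ chosen below. In each window start from $A_1$, and do the following for $\ell=1,\dots,J$.

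1. Take the design of Proposition 10 for the part of $A_\ell$ outside the null cell. Measure its points to accuracy $\varsigma_\ell$, in uniformly random order. Let $\hat f$ be the resulting estimate, redefined to be $0$ on the null cell.
2. In each cell that meets $A_\ell$, choose a maximiser of $\hat f$ over the points of $A_\ell$ in that cell. Call these arms the *leaders*.
3. In stages $i=0,1,\dots$, while more than one leader remains, measure each to accuracy $\varsigma_\ell/(i+1)^2$ and keep the better half, rounded up. Measure the winner $\hat x_\ell$ to accuracy $\varsigma_\ell$, obtaining $\hat y_\ell$.
4. Set $A_{\ell+1}=\{\hat x_\ell\}\cup\{x\in A_\ell:\hat f(x)\ge\hat y_\ell-3h_\ell\}$.

Play $\hat x_J$ for the rest of the window.

### Step 2: Counting pulls and switches

Stage $i$ involves at most $C2^{-i}n_\ell$ arms, at most one per cell, and pulls each at most $2(i+1)^4m_\ell$ times. By Proposition 10(i), level $\ell$ therefore uses at most $Cn_\ell m_\ell$ rounds and $Cn_\ell$ switches. Also $\sum_i(i+1)^4\min(q,C2^{-i}n_\ell)\le C\sqrt{qn_\ell}$. So on every sample path,
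$$
\text{any }q\text{ cells of level }\ell\text{ receive at most }Cm_\ell n_\ell^{1-\eta}q^\eta\text{ pulls during level }\ell.\tag{9}
$$

Assumption 1(c) implies $h_\ell\le C(\lambda+\sigma^2/h_\ell)$. Put $U=n_J(\lambda+\sigma^2/h_J)$. By (5),
$$
\sum_{\ell\le J}n_\ell(m_\ell h_\ell+\lambda)\le C\sum_{\ell\le J}n_\ell\Bigl(\lambda+\frac{(J-\ell+1)\sigma^2}{h_\ell}\Bigr)\le CU.\tag{10}
$$
We can thus choose an integer $W\asymp U/h_J$ that exceeds both $\sum_\ell n_\ell m_\ell$ and the total length of the levels.

### Step 3: Errors within one level

Fix a window, and let $\Delta$ be the variation of $(f_t)$ inside it. Let $F_\ell$ be the reward function at the start of level $\ell$. Let $\Delta_\ell$ be the variation from then until the first round after that level, so that $\sum_\ell\Delta_\ell\le\Delta$.

Condition on the past at the start of level $\ell$. The lengths of all parts of the level depend only on $A_\ell$, so $F_\ell$ and $\Delta_\ell$ are now fixed. Put $b_\ell=\varsigma_\ell+\Delta_\ell$. We claim that there are nonnegative variables $\xi_\ell(Q)$ and $\xi'_\ell$, of conditional $\psi_2$-norm at most $Cb_\ell$, such that
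$$
|\hat f-F_\ell|\le2h_\ell+\xi_\ell(Q)\quad\text{on }A_\ell\cap Q,\ \text{ for each cell }Q\text{ of level }\ell\text{ or }\ell+1,\tag{11}
$$
$$
\max_{\text{leaders}}F_\ell-F_\ell(\hat x_\ell)\le\xi'_\ell,\qquad|\hat y_\ell-F_\ell(\hat x_\ell)|\le\xi'_\ell.\tag{12}
$$

*Proof of (11).* On the level-$\ell$ null cell, use Lemma 9(a). Elsewhere, let $\bar f_i$ be the average reward function during the $i$th design measurement, and let $\bar f\in\mathcal F$ be the mean of the $\bar f_i$. If $Z$ is empty, take $\bar f=F_\ell$. Then $\|\bar f-F_\ell\|_\infty\le\Delta_\ell$.

With $\pi$ the random order, the measurement at $z$ is $\bar f(z)+e_{z,\pi(z)}$ plus independent Gaussian noise of variance at most $\varsigma_\ell^2$. Here $e_{z,i}=\bar f_i(z)-\bar f(z)$ satisfies $|e_{z,i}|\le\Delta_\ell$ and $\sum_ie_{z,i}=0$.

The permanent inequality of Carlen, Lieb and Loss [24] states that, for any array $(a_{z,i})$,
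$$
\mathbb E\prod_za_{z,\pi(z)}\le\prod_z\Bigl(\frac1{|Z|}\sum_ia_{z,i}^2\Bigr)^{1/2}.
$$
With Hoeffding's lemma it gives $\mathbb E\exp(\sum_zt_ze_{z,\pi(z)})\le\exp(\Delta_\ell^2\sum_zt_z^2)$ for all real $t_z$. The measurement errors therefore form a $Cb_\ell$-sub-Gaussian vector. Proposition 10(ii), applied to $\bar f$, gives (11).

*Proof of (12).* Consider stage $i$. Let $\delta_i$ be the variation from its start to the first round after it, and let $\varepsilon_x$ be the averaged noise of arm $x$. Let $x^\circ$ be the best remaining arm for the reward function at the start of the stage.

Some survivor $x$ has $|\varepsilon_x|\le2\bar\varepsilon$, where $\bar\varepsilon$ is the mean absolute noise over the arms in the stage. If $x^\circ$ is discarded, this survivor scored at least as well. So the best current value among the remaining arms falls by at most $3\delta_i+|\varepsilon_{x^\circ}|+2\bar\varepsilon$ during the stage. The noise terms have $\psi_2$-norm at most $C\varsigma_\ell/(i+1)^2$.

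Sum over $i$, and compare the first and last reward functions with $F_\ell$ at a further cost of $2\Delta_\ell$. This gives the first bound in (12). The second is immediate.

### Step 4: What survives

Let $x^*$ maximise $F_\ell$ on $A_\ell$, with value $F_\ell^*$. Let $Q^*$ be its level-$\ell$ cell, and put $\Xi_\ell=\xi_\ell(Q^*)+\xi'_\ell$. Applying (11) to $x^*$ and to the leader of $Q^*$, and then (12), gives
$$
F_\ell^*-F_\ell(\hat x_\ell)\le4h_\ell+2\Xi_\ell.\tag{13}
$$
By the elimination rule, every $x\in A_{\ell+1}$ lying in a cell $Q$ of level $\ell+1$ then satisfies
$$
F_\ell^*-F_\ell(x)\le9h_\ell+3\Xi_\ell+\xi_\ell(Q).\tag{14}
$$

Also $\hat f(x^*)\ge\hat y_\ell-2h_\ell-\Xi_\ell$, so $x^*$ survives unless $\Xi_\ell>h_\ell$. The winner always survives. By (13),
$$
F_{\ell+1}^*\ge F_\ell^*-\Delta_\ell-6\,\Xi_\ell\mathbf 1\{\Xi_\ell>h_\ell\}.
$$
Hence, for every round $t$ of the window, every arm $x$ and every $\ell\le J$,
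$$
\max f_t-f_t(x)\le\Gamma+F_\ell^*-F_\ell(x),\qquad\Gamma=h_J+3\Delta+6\sum_{j\le J}\Xi_j\mathbf 1\{\Xi_j>h_j\}.\tag{15}
$$

The conditional mean of $\Xi_\ell\mathbf 1\{\Xi_\ell>h_\ell\}$ is at most $Cb_\ell\exp(-ch_\ell^2/b_\ell^2)$, with constants independent of $c_2$. If $\Delta_\ell\ge\varsigma_\ell$, this is at most $C\Delta_\ell$. Otherwise, for $c_2$ small enough, it is at most $Ch_\ell4^{-(J-\ell)}=Ch_J2^{-(J-\ell)}$. Summing over the levels gives
$$
\mathbb E\Gamma\le C(h_J+\Delta).
$$

### Step 5: The cost of a window

Charge $\Gamma$ to each of the $W$ rounds, and bound the remaining term of (15) level by level.

Level 1 contributes at most $Cn_1m_1h_0$. By (13), the final plays of $\hat x_J$ contribute at most $CW(h_J+\Delta)$ in expectation.

For level $\ell+1$ we use (14). The pulls may depend on the variables $\xi_\ell(Q)$, but (9) prevents them from concentrating on badly estimated cells. Let $Q_t$ be the cell of $x_t$, and let $q(u)$ count the level-$(\ell+1)$ cells with $\xi_\ell(Q)>u$. By (9),
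$$
\sum_{t\text{ in level }\ell+1}\xi_\ell(Q_t)\le Cm_{\ell+1}n_{\ell+1}^{1-\eta}\int_0^\infty q(u)^\eta\,du.
$$
Given the past at the start of level $\ell$, we have $\mathbb Eq(u)\le Cn_{\ell+1}e^{-cu^2/b_\ell^2}$. By Jensen's inequality the right side has conditional mean at most $Cm_{\ell+1}n_{\ell+1}b_\ell$. Level $\ell+1$ thus contributes at most $Cm_{\ell+1}n_{\ell+1}(h_{\ell+1}+\Delta)$ in expectation.

Adding the switches and using (10), the expected cost of the window is at most $CW(h_J+\Delta)$.

### Step 6: Putting it together

Complete the last window by setting $f_t=f_T$ for $t>T$, which can only add cost. Summing over the windows gives
$$
\mathfrak R_T\le C\bigl((T+W)h_J+WB_T\bigr)\le C\bigl(Th_J+U(1+B_T/h_J)\bigr).
$$
Let $h>h_*$. If $h\ge c_1h_0/2$, playing one fixed arm costs at most $2Th_0\le CTh$. Otherwise choose $J\ge1$ with $h\le c_1h_J<2h$. Then $n_J\le N(h)$, and the bound above is at most $C(Th+\Phi(h))\le CTh$. Letting $h\downarrow h_*$ completes the proof of Theorem 2. ∎

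## VIII. Information Gain and Geometric Consequences

### A. Proof of Corollary 3

Take $B=1$. For the upper bound, let $h>h_*$ and $E=Th^2/\sigma^2$, so that $N(h)\le E$. If $h\ge c_1h_0/2$, bounding the log-determinant by the trace gives $\gamma_T\le CE$.

Otherwise choose $J$ as in Step 6 above, and write $K_0=\sum_{j=1}^J(K_{j-1}-K_j)+K_J$. The $j$th summand is positive semidefinite. By (5), its trace is at most $Th_{j-1}^2$ and its rank is at most $R_j=C2^{-\beta(J-j)}E$. The map $K\mapsto\log\det(I+K)$ is subadditive on positive semidefinite matrices, so
$$
2\gamma_T\le\sum_{j=1}^JR_j\log\Bigl(1+\frac{Th_{j-1}^2}{\sigma^2R_j}\Bigr)+\frac{Th_J^2}{\sigma^2}\le CE\sum_{i\ge0}2^{-\beta i}(1+i)\le CE.
$$

For the lower bound, let $h<h_*$, so that $N(h)>Th^2/\sigma^2$. Take $n=\min(T,N(h))$ disjointly supported bumps from Lemma 8, and query each peak $\lfloor T/n\rfloor$ times. Each bump vanishes at the earlier peaks. The posterior variance at its own peak is therefore at least $c_0^2h^2$ when that peak is first queried. Hence
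$$
2\gamma_T\ge n\log\bigl(1+c_0^2Th^2/(2n\sigma^2)\bigr).
$$
Since $c_0h\le h_0\le\Lambda\sigma$, the ratio $Th^2/(n\sigma^2)$ is bounded. So $\gamma_T\ge cTh^2/\sigma^2$. ∎

### B. Proof of Corollary 4

By (1), changing $N$ or its argument by a bounded factor changes $h_*$ by a bounded factor.

(a) We always have $V(x,r)\le Cr^d$, so $\omega(x,r)\ge cBr^\nu$. A maximal packing then gives $N(h)\ge c\operatorname{vol}(\mathcal M)(B/h)^{d/\nu}$ for $h\le cB\kappa^\nu$. Under the stated condition, (F1) also gives $V(x,r)\ge cr^d$. So the reverse inequality for $N(h)$ holds, and $N(h)=0$ for $h>CB\kappa^\nu$. Expand $\Phi$ into four terms and compare each with $Th$.

(b) A ball for one metric contains a ball for the other whose radius is smaller by a fixed factor. Its height is smaller by at most a fixed factor. So the two functions $N$ dominate each other after rescaling the argument.

(c) Put $h=\omega(x,r_T)$ and $n=\mu(\mathcal M)/V(x,r_T)$. The definition of $r_T$ says that $n\sigma^2=Th^2$. A maximal packing by $r_T$-balls gives $N(ch)\ge cn$. By (2), every $Ch$-tall ball has radius at least $r_T$, so $N(Ch)\le Cn$. Hence $Th_*\asymp Th=\sigma\sqrt{Tn}$. ∎

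## IX. Proof of Theorem 5

In this section constants may depend on the fixed problem. By Theorem 2 it suffices to show that $N(h)\asymp h^{-\alpha}\log^{b-1}(1/h)$ as $h\to0$.

For a stratum $S$, let $\Theta_S(h)$ be the same expression, with $\alpha$ and $b$ computed from the strata $S'\ge S$ only. Let $N_U(h)$ count only balls centred in $U$. We prove the following claim by downward induction on $S$.

*Every point of $S$ has arbitrarily small neighbourhoods $U$ with $N_U\asymp\Theta_S$.*

The count $N_U$ is monotone and subadditive in $U$, so the theorem follows from the claim by compactness.

### Step 1: The local model

Shrinking a ball by a fixed factor lowers its height by at most a fixed factor. So estimates of the claimed form are unaffected if we cap all radii by a small fixed $\delta$. They are also unaffected if we replace the metric and measure by equivalent ones.

We use the slice theorem and the orbit-type stratification [25, Ch. 2]. Near an orbit in $S$ with stabiliser $H$, the manifold is equivariantly diffeomorphic to a neighbourhood of the zero section of $G\times_H(\mathbb R^m\oplus E)$. Here $m=m_S$, and $H$ acts trivially on $\mathbb R^m$ and orthogonally on $E$, with no nonzero fixed vector. A stratum whose closure meets $S$ contains $S$ in its closure.

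Smooth metrics are equivalent on compact sets. We may therefore work near the origin of $\mathbb R^m\times(E/H)$, with coordinates $(a,v)$ and the image of Lebesgue measure. In this model:

- Translations in $a$ preserve heights.
- Dilation by $t$ multiplies heights by $t^e$, where $e=s-(d-o_S)/2=\nu+o_S/2$. Thus $\alpha_S=m/e$.
- Every $r$-ball has volume at least $cr^{d-o_S}$, so $h$-tall balls have radius at least $ch^{1/e}$.

If $E=0$, the model is Euclidean and $N_U(h)\asymp h^{-m/e}$. This starts the induction.

### Step 2: Summing over shells

Suppose $E\ne0$. For small $\epsilon$ put $U=\{|a|_\infty\le\epsilon,\ |v|\le\epsilon\}$ and $U_0=U\cap\{|v|\ge\epsilon/2\}$. Translations and dilations preserve orbit types. So both $U_0$ and its interior meet exactly the strata $S'>S$. By induction and compactness,
$$
N_{U_0}(h)\asymp\max_{S'>S}\Theta_{S'}(h)=:\Theta'(h)=h^{-\alpha'}\log^{b'-1}(1/h).
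$$

For dyadic $t\le1$, the shell $U\cap\{t\epsilon/2\le|v|\le t\epsilon\}$ is a union of $t^{-m}$ translates of $tU_0$. Among disjoint $h$-tall balls centred in one translate, at most $O(1)$ have radius above $\delta t$, by volume. By scaling, the largest possible number with smaller radius is $N_{U_0}(ht^{-e})$. For a large constant $C'$, the core $U\cap\{|v|\le C'h^{1/e}\}$ contains $O(h^{-m/e})$ centres, again by volume. This gives the upper bound in
$$
N_U(h)\asymp\sum_{\substack{t\text{ dyadic}\\C'h^{1/e}\le t\le1}}t^{-m}\,\Theta'(ht^{-e})=h^{-\alpha'}\sum_tt^{e(\alpha'-\alpha_S)}\log^{b'-1}(t^e/h),
$$
because the contribution of the core is comparable to the term with the smallest $t$.

For the lower bound, keep every second shell and every second translate in each coordinate. For small $\delta$, balls of radius at most $\delta t$ centred in different retained pieces are disjoint, so their numbers add.

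The sum has order
$$
\begin{cases}\Theta'(h)&\text{if }\alpha_S<\alpha',\\ \Theta'(h)\log(1/h)&\text{if }\alpha_S=\alpha',\\ h^{-\alpha_S}&\text{if }\alpha_S>\alpha'.\end{cases}
$$
In each case this is $\Theta_S(h)$, which completes the induction. ∎

## X. Discussion and Open Problems

### A. Summary

Under a Ricci lower bound, the single function $N(h)$ carries all the geometry that the minimax regret can detect up to constant factors. This closes the logarithmic and volume-exponent gaps for the minimax regret, (O1) and (O3′) in [1]. It also gives the rates for positive-dimensional groups asked for in (O4).

The proof of Theorem 2 uses Assumption 1(a) and the manifold structure only through (F1)–(F4). It therefore applies unchanged to any compact connected metric space with a finite measure of full support and a nonnegative self-adjoint operator that has these four properties.

### B. Open problems

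**(O1) Very low noise.** Assumption 1(c) is used in (10) to absorb the cost of pulling each design point at least once. We have not determined the regret when both $\sigma$ and $\lambda$ are far below the reward amplitude.

**(O2) Adaptation and computation.** The algorithm knows $B_T$, and we do not bound its running time. The design only needs to be optimal against adding or removing one point, which may help in an implementation.

**(O3) GP-UCB.** Our results concern the best algorithm for a reward class. They do not decide how much GP-UCB itself loses when run with a non-invariant kernel, which is the motivating case of [1, Conj. 31].
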